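\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\ex}{{\mathbb E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Distortion Bound for \\ Distribution-Preserving Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tschannen, Agustsson, and Lucic on distribution-preserving lossy compression. The theorem says that, for a Lipschitz generator with an $m$-dimensional prior, the best distortion at rate $R$ exceeds the Wasserstein distance between data and model by $O(2^{-R/m})$. Its original proof invokes optimal vector quantizers and Pierce's lemma. We replace both by a fixed grid and one application of the mean value theorem. The argument needs no codebook and treats all rates at once. It keeps the original moment assumption and yields an explicit constant.
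\end{abstract}

\section{Introduction}
Generative models allow a compression system to produce realistic outputs from very few bits, since the decoder can synthesize whatever the code leaves unspecified. Tschannen, Agustsson, and Lucic \cite{tal} formalized this as \emph{distribution-preserving lossy compression (DPLC)}. Their main theorem concerns a decoder that ends in a fixed generator: the optimal distortion approaches the Wasserstein distance between the data and the generated samples exponentially fast in the rate.

The difficulty is that the prior of the generator may be unbounded and is only assumed to have a moment of order $1+\delta$. Work \cite{tal} delegates this to quantization theory. It takes an optimal codebook and bounds its error by Pierce's lemma \cite{pierce,gl}, which in turn is proved by random coding or by a covering argument at many scales.

In this paper, we prove the theorem directly, starting from one observation: \emph{the latent vector and its reconstruction both follow the prior, so their distance may be charged to the moments of both}. We therefore only need a partition in which any two points of a cell are close relative to the larger of their norms. A uniform grid, pulled back through a fixed scalar function, has this property by the mean value theorem.

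\textbf{Outline.} Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:method} explains the construction and states the theorem, and Section~\ref{sec:related} compares it with earlier work. The complete proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:det} adds a supplement on deterministic encoders.

\section{Problem formulation}\label{sec:prob}
\textbf{Notation.} We follow the notation of \cite{tal}. The law of a random variable $X$ is $P_X$, and $\sim$ stands for equality in law. All maps are measurable. A stochastic function is a Markov kernel, evaluated with its own independent noise. In particular, encoder and decoder share no randomness.

\textbf{Setup.} We are given a source $X \in \mc X$, a distortion measure $d \colon \mc X \times \mc X \to \mb R_+$, a prior $P_Z$ on $\mb R^m$, and a generator $G^\star \colon \mb R^m \to \mc X$. The Wasserstein distance $W_d(P_X,P_Y)$ is the infimum of $\ex[d(X,Y)]$ over all couplings of $P_X$ and $P_Y$.

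\textbf{Compression with a fixed generator.} Let $\mc W$ be a set of at most $2^R$ codewords. A pair of stochastic functions $E \colon \mc X \to \mc W$ and $B \colon \mc W \to \mb R^m$ is \emph{admissible at rate $R$} if $B(E(X)) \sim P_Z$. The optimal distortion is
\begin{equation}\label{eq:opt}
\Delta(R) := \inf_{(E,B) \text{ admissible at rate } R} \ex\big[d(X, G^\star(B(E(X))))\big].
\end{equation}
Work \cite{tal} writes this infimum as a minimum; see Remark~\ref{rem:min}. The encoder constructed there is stochastic in general, as it quantizes the output of a possibly stochastic map. Since the statement in \cite{tal} can also be read as asking for a deterministic encoder, we cover that case too. We write $\Delta_{\mathrm{det}}(R)$ for the infimum \eqref{eq:opt} restricted to deterministic $E$.

\section{Companding for distribution-preserving lossy compression}\label{sec:method}
As in \cite{tal}, we couple $X$ with a latent vector $Z \sim P_Z$, transmit the cell of a partition that contains $Z$, and let $B$ draw a fresh sample $\hat Z$ of the prior within that cell. For a $K$-Lipschitz generator this adds at most $K\,\ex\|Z-\hat Z\|$ to the cost of the coupling. Everything then depends on the partition.

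\textbf{Challenges of unbounded priors.} The rate pays for $n \approx 2^{R/m}$ intervals per coordinate. For the uniform prior on a cube, equal intervals suffice \cite[Remark~1]{tal}. For a general prior, a uniform grid truncated at radius $T$ gives a bound of order $T/n + T^{-\delta}$. Optimizing $T$ yields only $n^{-\delta/(1+\delta)}$, whereas the theorem asserts $n^{-1}$.

\textbf{Proposed method.} We cut each axis at the $n$-quantiles of the density proportional to $\max\{1,|t|\}^{-1-\delta}$. An interval of mass $1/n$ cannot contain two distant points unless the density between them is small. Hence any two points $z,\hat z$ of a cell satisfy
\[
\|z-\hat z\| \le \frac{\text{const.}}{n}\,\big(1+\|z\|^{1+\delta}+\|\hat z\|^{1+\delta}\big).
\]
This also holds in the unbounded cells and for $n=1$. At $(Z,\hat Z)$, the expectation of the right-hand side involves only the moment that is assumed finite.

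\textbf{Recovering the distortion bound.} We obtain \cite[Theorem~1]{tal} with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a norm on $\mb R^m$, and fix $a,b>0$ with $a\|\cdot\|_\infty \le \|\cdot\| \le b\|\cdot\|_\infty$. Suppose that $M := \ex[\|Z\|^{1+\delta}]$ is finite for some $\delta>0$, that $d$ is a metric, and that $d(G^\star(z),G^\star(z')) \le K\|z-z'\|$ for all $z,z'$. Then, for every $R \ge 0$,
\begin{equation}\label{eq:bounds}
W_d(P_X,P_{G^\star(Z)}) \;\le\; \Delta(R) \;\le\; W_d(P_X,P_{G^\star(Z)}) + 2^{-\frac Rm} K C,
\end{equation}
where $C = 4\,\frac ba\,(1+\frac1\delta)(1+2M)$. Moreover, whatever $d$ and $G^\star$ are, every admissible pair at every rate satisfies
\begin{equation}\label{eq:law}
W_d(P_X,P_{G^\star(B(E(X)))}) = W_d(P_X,P_{G^\star(Z)}).
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Beyond calculus, it uses only the fact that a random vector in $\mb R^m$ has a regular conditional distribution given any other random variable. Three ingredients of the proof in \cite{tal} are no longer needed:
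\begin{itemize}
\item[(i)] a minimizer of the Wasserstein autoencoder objective;
\item[(ii)] an optimal codebook \cite[Prop.~2.1]{lp02} and its Voronoi regions;
\item[(iii)] Pierce's lemma in the form \cite[Cor.~6.7]{gl}, which moreover applies only above a threshold rate.
\end{itemize}

A separate rounding argument shows that randomness in the encoder is worth at most one bit. It has no counterpart in \cite{tal} and is not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:det}
Under the assumptions for \eqref{eq:bounds}, $\Delta_{\mathrm{det}}(R+1) \le \Delta(R)$ for all $R \ge 0$. Consequently, \eqref{eq:bounds} holds for $\Delta_{\mathrm{det}}(R)$ at every $R \ge 0$, with $2C$ in place of $C$.
\end{proposition}

\section{Related work}\label{sec:related}
Theorem~\ref{thm:main} and the scheme of coupling, quantizing, and resampling are due to \cite{tal}. Resampling within a cell appears earlier in Li et al.\ \cite[Sec.~II-B]{lkk}. Lifting a coupling to the latent space is the idea behind the Wasserstein autoencoder \cite{wae}. We keep these steps, and our contribution is the estimate of $\ex\|Z-\hat Z\|$.

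Similar approximations of couplings occur in optimal transport. Scetbon and Cuturi \cite{sc} bound the excess cost of low-rank couplings, but on compact spaces. Eckstein and Nutz \cite{en} allow unbounded marginals and, like \cite{tal}, take the quantization rate from \cite{gl}.

Closest to our estimate are the proofs of Pierce's lemma. The classical one \cite{pierce}, \cite[Lemma~6.6]{gl} analyzes the nearest point of a random Pareto codebook, and small codebooks are then treated separately \cite[Lemma~1]{lp08}. Di Marco and Iacobelli \cite[Theorem~3.3]{di} give a deterministic proof, valid in all Carnot groups. They cover each dyadic shell at its own scale, count the centers by a packing bound, and sum over the shells. The power law in our grid is the one used in these proofs, and passing from one to $m$ dimensions by a product grid is also standard \cite{ps}. However, we need no random codebook, shells, or allocation of centers, as a single pointwise inequality does their work. That inequality also reproves the case of Pierce's lemma cited in \cite{tal}: fixing a favorable realization of $(B(w))_{w \in \mc W}$ gives a codebook with mean error at most $2^{-R/m}C$.

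Quantizing uniformly after a scalar nonlinearity is known as companding and was analyzed by Bennett \cite{bennett}; see \cite{gn} for its high-rate theory. Finally, Hamdi et al.\ \cite{hwg} study encoder randomness under realism constraints for long blocks. Our one-shot Proposition~\ref{prop:det} uses the familiar sparsity of basic solutions of linear programs, in the manner of \cite{lst}.

\section{Conclusion}
We derived the DPLC distortion bound from the mean value theorem and the triangle inequality. The partition is explicit and depends on neither the data, the generator, nor the prior, apart from the exponent $\delta$. Optimal vector quantization is thus unnecessary for the rate $2^{-R/m}$, for every prior that the theorem covers. We did not try to optimize the constant.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Every admissible pair has $G^\star(B(E(X))) \sim G^\star(Z)$. This gives \eqref{eq:law} and, by the definition of $W_d$, the lower bound in \eqref{eq:bounds}. It remains to prove the upper bound.

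\textbf{The grid.} Let $h(t) = \max\{1,|t|\}^{1+\delta}$, $L = \int_{\mb R} dt/h(t) = 2+2/\delta$, and $n = \lfloor 2^{R/m} \rfloor$. Define
\[
\Phi(t) = \frac1L \int_{-\infty}^t \frac{ds}{h(s)}, \qquad
q(z) = \big(\lfloor n\Phi(a z_1)\rfloor, \ldots, \lfloor n\Phi(a z_m)\rfloor\big).
\]
As $0<\Phi<1$, the map $q$ takes at most $n^m \le 2^R$ values. If $q(z)=q(\hat z)$, then for each $j$ the mean value theorem gives a point $\xi$ between $az_j$ and $a\hat z_j$ with
\[
\frac{a\,|z_j-\hat z_j|}{L\,h(\xi)} = |\Phi(az_j)-\Phi(a\hat z_j)| \le \frac1n .
\]
Since $|\xi| \le \max\{\|z\|,\|\hat z\|\}$ and $\|z-\hat z\| \le b \max_j |z_j-\hat z_j|$, we get
\begin{equation}\label{eq:cell}
\|z-\hat z\| \le \frac{bL}{an}\big(1+\|z\|^{1+\delta}+\|\hat z\|^{1+\delta}\big)
\qquad \text{whenever } q(z)=q(\hat z).
\end{equation}

\textbf{The code.} Take any coupling $(X,Y)$ of $P_X$ and $P_{G^\star(Z)}$. Given $(X,Y)=(x,y)$, draw $Z$ from the conditional distribution of the prior given $G^\star = y$. Then $Z \sim P_Z$ and $G^\star(Z)=Y$ almost surely.

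Let $E(x)$ sample from the conditional distribution of $q(Z)$ given $X=x$. Let $B(w)$ sample from the prior conditioned on the cell $q^{-1}(w)$, with $B(w)=0$ if that cell has probability zero. Then $\hat Z := B(q(Z))$ follows $P_Z$, and $q(\hat Z)=q(Z)$ almost surely. Moreover, $(X,E(X)) \sim (X,q(Z))$, so $(X,B(E(X))) \sim (X,\hat Z)$. Hence $(E,B)$ is admissible, and the triangle inequality and \eqref{eq:cell} give
\[
\Delta(R) \le \ex[d(X,G^\star(\hat Z))]
\le \ex[d(X,Y)] + K\,\ex\|Z-\hat Z\|
\le \ex[d(X,Y)] + K\,\frac{bL}{an}\,(1+2M).
\]
Taking the infimum over couplings and using $1/n < 2\cdot 2^{-R/m}$ proves \eqref{eq:bounds}. \qed

\begin{remark}\label{rem:min}
Some admissible pair actually meets the upper bound in \eqref{eq:bounds}. If $K>0$ and $W_d(P_X,P_{G^\star(Z)})<\infty$, this is because the last step of the proof is strict. Otherwise every admissible pair meets it. The same goes for the bound with $2C$ in Proposition~\ref{prop:det}. Thus all pairs obey the lower bound and one obeys the upper bound, which is the sense in which \cite{tal} bounds the minimum. Neither proof addresses whether an optimal pair exists.
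\end{remark}

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}
Fix $\varepsilon>0$ and an admissible pair $(E,B)$ at rate $R$ with finite distortion (if there is none, then $\Delta(R)=\infty$). Keep only the $N \le 2^R$ codewords with $p_w := \mb P(E(X)=w)>0$. The functions
\[
g_w(x) = \ex[d(x,G^\star(B(w)))] - d(x,G^\star(0))
\]
are bounded, because $|g_w| \le K\,\ex\|B(w)\| \le K\,\ex\|Z\|/p_w$. Up to a null set, $\mc X$ therefore splits into finitely many sets $S_1,\ldots,S_J$ of positive probability such that $|g_w - c_{jw}| \le \varepsilon$ on $S_j$, for suitable constants $c_{jw}$. For any encoder $\tilde E$ with these codewords, the distortion of $(\tilde E,B)$ is then within $\varepsilon$ of
\begin{equation}\label{eq:lp}
\ex[d(X,G^\star(0))] + \sum_{j,w} c_{jw}\pi_{jw}, \qquad \text{where } \pi_{jw} = \mb P(X\in S_j,\ \tilde E(X)=w).
\end{equation}

Minimize \eqref{eq:lp} over the nonnegative matrices $\pi$ with row sums $P_X(S_j)$ and column sums $p_w$. This set is compact and contains the matrix of $E$. A minimizer $\pi^\star$ with the fewest positive entries has at most $J+N$ of them. Otherwise some nonzero matrix $u$ supported on these entries would have zero row and column sums. By optimality the objective would be constant along $\pi^\star+tu$, and we could increase $t$ until an entry vanishes. Every row of $\pi^\star$ has a positive entry, so at most $N$ rows have more than one.

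On $S_j$, let $\tilde E$ output $w$ with probability $\pi^\star_{jw}/P_X(S_j)$. The pair $(\tilde E,B)$ is admissible, and its distortion exceeds that of $(E,B)$ by at most $2\varepsilon$. The encoder $\tilde E$ is random on at most $N$ of the sets $S_j$. On each of these, send instead a new codeword that names $j$, and let the decoder draw $w$ before applying $B$. This leaves the joint law of source and reconstruction unchanged, and the encoder is now deterministic with at most $2N$ codewords. Letting $\varepsilon \to 0$ gives $\Delta_{\mathrm{det}}(R+1) \le \Delta(R)$.

For $R \ge 1$ we thus have $\Delta(R) \le \Delta_{\mathrm{det}}(R) \le \Delta(R-1)$, and the second claim follows from Theorem~\ref{thm:main} and $2^{1/m} \le 2$. For $R<1$ there is only one codeword, so $\Delta_{\mathrm{det}}(R)=\Delta(R)$. \qed

\end{document}
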